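\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,braket}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\OPT}{\mathrm{OPT}_{\mathrm{LP}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Quantum Bandits with Knapsacks with Regret\\ Additive in Arms and Resources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study bandits with knapsacks (BwK) with $m$ arms, $d$ resources, budget $B$, and quantum oracles for rewards and consumption. Let $\lambda=\OPT/B$, where $\OPT$ is the value of the linear programming relaxation. Su, Yang, Huang, Li and Ye obtained the problem-independent regret bound $\tilde O(m+\lambda\sqrt{mB})$. We give an algorithm with regret $\tilde O(m+\lambda(m+\sqrt B))$ when each query is charged a random consumption vector, and $\tilde O(m+\lambda(m+\sqrt{\min\{d,B\}}))$ when it is charged its mean consumption. In the second setting, optimism with separate estimates for each arm leads to the product $m\sqrt d$. Our lower bounds determine the minimax regret against $\OPT$ up to logarithmic factors: for all $m$ and $d$ in the first setting, and whenever $d\le m^2$ in the second. They also show that the second setting requires a polynomial dependence on $d$.
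\end{abstract}

\section{Introduction}

In the bandits with knapsacks (BwK) problem, each pull of one of $m$ arms earns a reward and consumes $d$ resources. Play ends after $T$ rounds, or earlier if some resource exceeds its budget $B$. Write $\OPT$ for the value of the linear programming (LP) relaxation and $\lambda=\OPT/B$. Badanidiyuru, Kleinberg and Slivkins~\cite{BKS} introduced the model and proved the classical regret bound $\tilde O(\sqrt{m\OPT}+\lambda\sqrt{mB})$, which is nearly optimal.

Quantum mean estimation has error about $1/n$ after $n$ queries. Wan et al.~\cite{Wan} used this to get logarithmic regret for unconstrained bandits, where the minimax rate is now known to be $\Theta(m\log(1+T/m))$~\cite{LLL}. For $d$ bounded means at once, the error becomes $\tilde O(\sqrt d/n)$~\cite{CHJ}. Accordingly, the square root of the number of constraints multiplies the regret bound for safe quantum linear bandits with classical actions in~\cite{ZWL}.

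Su et al.~\cite{Su} introduced quantum BwK. Their problem-independent main theorem gives regret
\begin{equation}\label{eq:su}
O\Big(\OPT\sqrt{m\log(dT)/B}+m\log(dT)\log T\Big),
\end{equation}
and they asked for lower bounds. The closest later work is by Senge~\cite[Section 10.30.27]{Senge}. It charges a coherent query its expected consumption, and obtains regret polylogarithmic in $T$ from an optimistic LP with quantum estimates taken in doubling blocks. Summing confidence radii $\tilde O(\sqrt d/n)$ over the arms gives $\tilde O((1+\lambda)m\sqrt d)$ for this method. In both bounds, the cost of having many arms multiplies the cost of tracking the resources. We show that the two costs need only be added.

\paragraph{Main results}
The model of~\cite{Su} allows coherent queries to the consumption oracle, but does not specify what an unmeasured query consumes. We treat two rules. Under \emph{sampled charging} a pull consumes a fresh random vector, as in classical BwK. Under \emph{mean charging} it consumes the mean vector, as in~\cite{Senge}. Table~\ref{tab} lists the bounds.

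\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Consumption & Method & Regret\\
\midrule
Random, measured & Su et al.~\cite{Su} & $\tilde O(m+\lambda\sqrt{mB})$\\
Sampled charging & Theorem~\ref{thm:main} & $\tilde O(m+\lambda(m+\sqrt B))$\\
\midrule
Mean charging & Optimistic LP, as in~\cite{Senge} & $\tilde O((1+\lambda)m\sqrt d)$\\
Mean charging & Theorem~\ref{thm:main} & $\tilde O(m+\lambda(m+\sqrt{\min\{d,B\}}))$\\
\bottomrule
\end{tabular}
\caption{Problem-independent bounds for quantum BwK. A tilde hides powers of $\log(mdT)$. The third row is our own accounting of that method and is not a quotation.}
\label{tab}
\end{table}

Up to logarithms, our bounds are never worse than~\eqref{eq:su}, and for $B\ge m^2$ they reduce its leading term by a factor of at least $\sqrt m$. Under sampled charging we determine the minimax regret up to logarithms. Under mean charging we do so for $d\le m^2$, where the rate does not depend on $d$ (Corollary~\ref{cor}). For example, if $d=m^2$ and $\lambda=1$, the regret is $\tilde\Theta(m)$ for large $B$, while $m\sqrt d=m^2$.

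Our algorithm queries the consumption oracle coherently, as the problem-dependent algorithm of~\cite{Su} does. This is necessary: if every consumption query is measured, the classical $\lambda\sqrt{mB}$ lower bound of~\cite{BKS} applies, because it uses deterministic rewards. The algorithm also keeps a quantum register while it switches arms. Its logarithmic factors are larger than those in~\eqref{eq:su}.

\paragraph{Techniques}
We never learn the consumption matrix entry by entry. One combination of its columns can be estimated at a cost proportional to $\sqrt d$, by accumulating the phases of~\cite{Jordan,CHJ} across arms. One combination of its rows costs a multiple of $m$. We solve the Lagrangian game of BwK~\cite{ISSS} using only such products. Three ingredients keep the estimation errors from accumulating.

First, we expand the predictor of optimistic mirror descent~\cite{RS} over dyadic time scales, so that each estimation error is proportional to the movement of the iterates at its scale. This draws on the tree method for prefix sums~\cite{DNPR} and on variance reduction for matrix games~\cite{CJST}. Second, each iterate is regularized toward all earlier iterates, with the Gr\"unwald--Letnikov weights of a fractional derivative. This yields negative terms that absorb the errors at all scales together. A log-barrier term, familiar from adversarial bandits~\cite{WL}, lets every estimate use only pulls that the iterates already prescribe. Third, random exponential shifts, analyzed as in~\cite{MPX}, concentrate every dual iterate on $\tilde O(m)$ resources. Only these resources need accurate estimates.

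The lower bound in $d$ combines a hybrid argument~\cite{BBBV} with a purified oracle in the style of Zhandry~\cite{Zhandry}.

\section{Preliminaries}

\subsection{Model and setup}

Let $m\ge2$, $d\ge1$ and $1\le B\le T$. Time is not counted among the $d$ resources. Arm $i$ has a reward distribution on $[0,1]$ with mean $r_i$, and a consumption distribution on $[0,1]^d$ whose mean is column $i$ of a matrix $C$. As in~\cite[Definition 2]{Su}, each distribution is given by a unitary
\[
\ket0\mapsto\sum_{\omega}\sqrt{P(\omega)}\ket\omega\ket{Y(\omega)},
\]
where $Y(\omega)$ is the reward or the consumption vector.

In each round the learner chooses an arm $i$ classically. It may apply one oracle of that arm, or its inverse, once, possibly controlled. Other computation is free, and quantum memory persists between rounds. The pull is credited $r_i$. Under \emph{mean charging} it consumes $C_{\cdot,i}$, and the remaining budget is hidden, since it would reveal $C$. Under \emph{sampled charging} it consumes an independent sample from the arm's consumption distribution. Our algorithm ignores these samples, and our lower bounds allow the learner to see them. A pull that takes a resource above $B$ ends the game and earns nothing. Let $\mathrm{REW}$ be the expected total reward.

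\subsection{Primal-dual perspective}

As in~\cite[Theorem 1]{Su}, we bound the \emph{regret} $\OPT-\mathrm{REW}$, where
\begin{equation}\label{eq:lp}
\OPT=\max\{r^\top\xi:\ C\xi\le B\mathbf 1,\ \|\xi\|_1\le T,\ \xi\ge0\}.
\end{equation}
Since $\xi=Be_i$ is feasible, $r_i\le\lambda$ for all $i$. The algorithm receives a bound $\bar r\in(0,1]$ on $\max_ir_i$; the choice $\bar r=1$ is always valid. It does not know $\lambda$.

For the upper bound we add a null arm with zero reward and zero consumption, and count it in $m$. Its pulls are simply skipped. Put
\[
\ell=\lceil\log_2(4mdT)\rceil,\qquad \delta=2^{-4\ell},\qquad \theta=m+\sqrt{\min\{d,B\}}.
\]
Given a reduced budget $B'\in[B/2,B]$, let $b=B'/T$. Define $A\in[-1,1]^{(d+1)\times m}$ by $A_{0i}=0$ and $A_{ji}=C_{ji}-b$ for $j\in[d]$. A point $z=(x,y)$ consists of a distribution $x$ on arms and a distribution $y$ on the rows of $A$. For a scale $R>0$, the Lagrangian game has the operator
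\[
F(z)=(A^\top y-r/R,\ -Ax).
\]
Superscripts $x$ and $y$ denote the two parts of such a vector. We use the Bregman divergence
\[
D(z,z')=\KL(x,x')+\frac1m\sum_i\varphi(x_i/x_i')+\KL(y,y'),\qquad \varphi(a)=a-1-\ln a.
\]
From $\varphi(a)\ge(a-1)^2/(2\max\{1,a\})$ we obtain
\begin{equation}\label{eq:phi}
|a-1|\le\sqrt{2\varphi(a)}+2\varphi(a).
\end{equation}

\subsection{Quantum estimators}

The next two lemmas hold for some $Q=O(\ell^2)$. Each estimate fails with probability at most $\delta$. The proofs are in Appendix~\ref{app:est}.

\begin{lemma}[One arm]\label{lem:one}
Let $Y$ be a known real function of the reward, or of the consumption vector, of one arm. For any real $n>0$, at most $n$ pulls suffice to estimate $\E Y$ within $Q\sqrt{\E Y^2}/n$.
\end{lemma}

\begin{lemma}[A combination of arms]\label{lem:joint}
Let $v\in\R^m$, $n\in(0,T]^m$ and $q_i=|v_i|/n_i$. Either task below can be done with at most $n_i$ pulls of each arm $i$.
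\begin{enumerate}
\item[(a)] Given $J\subseteq[d]$, estimate $(Cv)_j$ for all $j\in J$ within $Q(\sqrt{|J|}\,\|q\|_\infty+\|q\|_1)$.
\item[(b)] If $Cn\le B\mathbf 1$, estimate $(Cv)_j$ for all $j\in[d]$ within $Q(\sqrt B\,\|q\|_\infty+\|q\|_1)$.
\end{enumerate}
\end{lemma}

\section{Problem-Independent Quantum BwK}

\subsection{Algorithm}

The algorithm computes iterates $z_t=(x_t,y_t)$. Step $t$ \emph{authorizes} $Lx_{t,i}$ pulls of arm $i$. All estimates use pulls that have already been authorized, and the unused pulls are made at the end. The parameters are
\[
N=\lceil c_1\ell^4\theta\rceil,\qquad L=20\ell N,\qquad H=c_2\ell^2,\qquad B'=B-(\ell+1)(H+4)L-B_{\rm s}.
\]
Here $c_1,c_2,c_3$ are large absolute constants. The reserve $B_{\rm s}$ is $0$ under mean charging and $c_3\ell\sqrt B$ under sampled charging. Steps are grouped into phases, each with a fixed $R$. The following definitions refer to one phase, whose steps are numbered from $1$.

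\paragraph{The update}
Let $\beta=1/\ell$. Define $\bar\kappa_1=1$, $\bar\kappa_{k+1}=\bar\kappa_k(k-1+\beta)/k$ and $\kappa_k=\bar\kappa_k-\bar\kappa_{k+1}=(1-\beta)\bar\kappa_k/k$. The binomial series gives $1-\sum_{k\ge1}\kappa_k\zeta^k=(1-\zeta)^{1-\beta}$, so $\sum_k\kappa_k=1$. The recursion gives
\begin{equation}\label{eq:kappa}
\bar\kappa_k\ge\frac1{\ell k},\qquad \kappa_k\ge\frac1{2\ell k^2},\qquad \kappa_1\ge\frac12,\qquad \sum_{k\le T}\bar\kappa_k=\prod_{k<T}\Big(1+\frac\beta k\Big)\le e.
\end{equation}
Let $x_0$ be uniform. Let $y_{0,j}\propto e^{G_j}$, where $G_0,\dots,G_d$ are independent exponential variables of mean $\ell$. Set $z_t=z_0$ for $t\le0$. For $t\ge1$, put
\begin{equation}\label{eq:update}
z_t=\arg\min_z\Big\{\tfrac18\ip{g_t}{z}+\sum_{k\ge1}\kappa_kD(z,z_{t-k})\Big\},\qquad g_t=\hat P(t)-\hat P(t-1),
\end{equation}
with $\hat P$ defined next.

\paragraph{The predictor}
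Let $F_t=F(z_t)$ for $t\ge1$, let $F_t=0$ for $t\le0$, and let $S_t=\sum_{s\le t}F_s$. A \emph{node} is a pair $\nu=(\tau,k)$ with $\tau\in\{1,2,4,\dots,2^{\ell-1}\}$ and $k\ge1$. At scale $\tau$, block $k$ is $\{(k-1)\tau+1,\dots,k\tau\}$, and $\Sigma_k$ is the sum of $F_s$ over this block. Define
\[
V_\nu=\begin{cases}2\Sigma_k-\Sigma_{k-1}-\Sigma_{k-2},&k\text{ odd},\\ \Sigma_k-\frac12\Sigma_{k-2}-\frac12\Sigma_{k-3},&k\text{ even},\end{cases}
\qquad h_\nu(t)=\max\Big\{0,\,1-\Big|\frac t\tau-k-1\Big|\Big\}.
\]

\begin{lemma}\label{lem:hat}
For integers $0\le t\le T$, we have $\sum_\nu h_\nu(t)V_\nu=S_{t-1}+F_{t-1}$.
\end{lemma}

After step $k\tau$ the algorithm forms an estimate $\hat V_\nu$ of $V_\nu$. We set $\hat P(t)=\sum_\nu h_\nu(t)\hat V_\nu$. Since $h_\nu(t)=0$ for $t\le k\tau$, this vector is available before step $t$.

\paragraph{Measuring a node}
Let $k^-=\max\{1,k-4\}$. Let $I_\nu$ be block $k^-$, and let $W_\nu$ be the union of blocks $k^-,\dots,k$. Write $V_\nu=\sum_{s\in W_\nu}a_sF_s$. Then $|a_s|\le2$ and $\sum_s|a_s|\le4\tau$. If $k\ge5$, the coefficients sum to zero and vanish on $I_\nu$. Put
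\[
v=\sum_sa_sx_s,\qquad w=\sum_sa_sy_s,\qquad n=N\sum_{s\in W_\nu}x_s,
\]
so that $V_\nu=(A^\top w-(\sum_sa_s)r/R,\,-Av)$. The \emph{center} $\bar z_\nu=(\mu,\pi)$ and the \emph{active rows} $J_\nu$ are given by
\[
\frac1{\mu_i}=\frac1\tau\sum_{s\in I_\nu}\frac1{x_{s,i}},\qquad \pi_j\propto\prod_{s\in I_\nu}y_{s,j}^{1/\tau},\qquad J_\nu=\Big\{j\in[d]:\pi_j\ge\frac1{dT}\Big\}.
\]
Here $\pi$ is normalized and $\mu$ is not. Because $b$ is known, estimates for $C$ give estimates for $A$ with the same errors. We obtain $\hat V_\nu$ as follows.
\begin{enumerate}
\item[(M1)] For each $i$, estimate $(A^\top w)_i$ and $r_i$ by Lemma~\ref{lem:one}, with at most $n_i$ pulls each.
\item[(M2)] Estimate all of $Av$, by Lemma~\ref{lem:joint}(a) if $d\le B$ and by Lemma~\ref{lem:joint}(b) otherwise.
\item[(M3)] Estimate the rows $J_\nu$ of $Av$ again by Lemma~\ref{lem:joint}(a), and replace their values from (M2).
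\end{enumerate}

\begin{algorithm}[ht]
\caption{Quantum BwK by multiscale estimation}\label{alg}
If $B'<B/2$, stop. Otherwise draw $G_0,\dots,G_d$, and set $R\leftarrow R_0:=m\sqrt{\bar r}/\theta$ and $X\leftarrow0$\;
Start a phase: set $t\leftarrow0$, with no nodes measured\;
\For{$\lfloor T/L\rfloor$ steps}{
$t\leftarrow t+1$; compute $z_t$ by~\eqref{eq:update}; $X\leftarrow X+x_t$\;
\eIf{$\hat U_t:=\max_j(-\hat P^y(t))_j>H$}{double $R$ and start a new phase from $z_0$\;}{measure every node $(\tau,k)$ with $k\tau=t$\;}
}
Pull each arm $i$ until it has been pulled $\lfloor LX_i\rfloor$ times in total\;
\end{algorithm}

A node uses at most $4n_i$ pulls of arm $i$, and a step belongs to at most five windows $W_\nu$ per scale. Hence arm $i$ has been pulled at most $20\ell NX_i=LX_i$ times at every moment. In particular, Algorithm~\ref{alg} uses at most $T$ rounds.

\subsection{Regret analysis}

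The proofs for this section are in Appendix~\ref{app:upper}. We first record the effect of the random shifts.

\begin{lemma}[Few active rows]\label{lem:sparse}
With probability at least $1-\delta$, we have $\max_jG_j=O(\ell^2)$ and the following holds. For all $p\in\R^m$ with $\|p\|_1\le T$ and all $f\in[-1,1]^{d+1}$, the distribution proportional to $\exp(G+Ap+f)$ has $O(m\ell)$ entries of size at least $1/(dT)$.
\end{lemma}

We analyze the run as though no budget could interrupt it, and then check that none does. The \emph{good event} is that Lemma~\ref{lem:sparse} holds and every estimator call whose hypotheses are met attains its error bound. There are at most $2T$ measured nodes, with $2m+2$ calls each. So the good event has probability at least $1-1/T$.

Fix a phase and a step $K$ executed in it. Let $X_t=\sum_{s=1}^tx_s$ and $U_t=\max_j(AX_t)_j\ge0$. For a node with $k\tau<K$, define $\varepsilon_\nu=\hat V_\nu-V_\nu$ and
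\[
D_\nu(z)=\frac1m\sum_i\varphi(x_i/\mu_i)+\KL(y,\pi),\qquad E_\nu=\frac1\tau\sum_{t=k^-\tau+1}^{\min\{K,(k+2)\tau\}}D_\nu(z_t).
\]
Put $\rho_\nu=1$ if $k\le4$, and $\rho_\nu=\min\{1,\sqrt{E_\nu}\}$ otherwise. This number measures the movement of the iterates near the node. Let $\eta=c_0/\ell$ for a small absolute constant $c_0\le1$. The constant $c_1$ is chosen after $c_0$.

\begin{proposition}[Errors are proportional to movement]\label{prop:err}
On the good event, $U_K\le H+4$ and $|\hat U_K-U_K|\le3$. Moreover, every node with $k\tau<K$ satisfies
\begin{equation}\label{eq:err}
|\varepsilon^x_{\nu,i}|\le\frac{\eta\rho_\nu}{m\mu_i}\ \ (i\in[m]),\qquad \|\varepsilon^y_\nu\|_\infty\le\eta,\qquad |\varepsilon^y_{\nu,j}|\le\eta\rho_\nu\ \ (j\in J_\nu).
\end{equation}
\end{proposition}

\begin{proposition}[The update absorbs the errors]\label{prop:game}
On the good event, every point $u$ with positive $x$-part satisfies
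\[
\sum_{t=1}^K\ip{F_t}{z_t-u}\le8e\,D(u,z_0)+O(1+\lambda/R).
\]
\end{proposition}

Together, the two propositions give the main result.

\begin{theorem}[Main theorem]\label{thm:main}
Under mean charging, Algorithm~\ref{alg} satisfies, on every instance,
\[
\OPT-\mathrm{REW}\le O\big(\log^8(mdT)\big)\left(m\sqrt{\bar r}+\frac{\OPT}{B}\Big(m+\sqrt{\min\{d,B\}}\Big)\right).
\]
Under sampled charging, the same bound holds with $\sqrt B$ in place of $\sqrt{\min\{d,B\}}$.
\end{theorem}

\section{Lower Bounds for Quantum BwK}

Let $\mathcal R(\Lambda)$ be the minimax regret over instances with parameters $m,d,B,T$ and $\OPT\le\Lambda B$. The next theorem is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
There is an absolute constant $B_0$ such that the following hold whenever $B_0\le B\le T/2$ and $0<\Lambda\le T/B$.
\begin{enumerate}
\item[(i)] Under either rule, $\mathcal R(\Lambda)=\Omega(\min\{\Lambda B,\ m\sqrt\Lambda+m\Lambda\})$.
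\item[(ii)] Under sampled charging, $\mathcal R(\Lambda)=\Omega(\Lambda\sqrt B)$.
\item[(iii)] Under mean charging, $\mathcal R(\Lambda)=\Omega\big(\min\{1,\Lambda\}\min\{d^{1/4},\sqrt{B/\log B}\}\big)$.
\end{enumerate}
\end{theorem}

Part (ii) is the familiar gap between the LP and any policy. It is specific to the benchmark $\OPT$. Running Algorithm~\ref{alg} with $\bar r=\min\{1,\Lambda\}$, and using the trivial bound $\Lambda B$, gives the following.

\begin{corollary}\label{cor}
In the range of Theorem~\ref{thm:lower}, sampled charging has
\[
\mathcal R(\Lambda)=\tilde\Theta\big(\min\{\Lambda B,\ m\sqrt\Lambda+\Lambda(m+\sqrt B)\}\big).
\]
Mean charging has the same rate if $d\ge B^2$ and $\Lambda\le1$. If $\min\{d,B\}\le m^2$, mean charging has
\[
\mathcal R(\Lambda)=\tilde\Theta\big(\min\{\Lambda B,\ m\sqrt\Lambda+\Lambda m\}\big).
\]
\end{corollary}

\section{Conclusion}

With coherent access to consumption, the costs of learning the arms and of tracking the resources add. The resulting bound is optimal up to logarithms under sampled charging, and under mean charging for $d\le m^2$. Two questions remain.
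\begin{itemize}
\item Under mean charging with $m$ and $\lambda$ fixed and $B$ large, our bounds place the dependence on $d$ between $d^{1/4}$ and $d^{1/2}$. What is the exponent?
\item What is the optimal power of $\log T$ in a bound that is additive in $m$ and $\sqrt d$?
\end{itemize}

\appendix

\section{Proofs for the Quantum Estimators}\label{app:est}

\paragraph{Proof of Lemma~\ref{lem:one}}
By~\cite[Theorem 1.1]{KO}, $O(k)$ queries estimate $\E Y$ within $\sqrt{\operatorname{Var}Y}/k$ with probability at least $2/3$, without knowledge of the variance. If $n\ge Q$, take the median of $O(\ell)$ runs with $k=\Theta(n/\ell)$. If $n<Q$, output $0$, whose error is at most $\sqrt{\E Y^2}$. \qed

\paragraph{Proof of Lemma~\ref{lem:joint}}
The case $v=0$ is trivial, so rescale to $\|q\|_\infty=1$. Set $v_i$ to zero for every arm with $n_i<Q$. This changes each coordinate of $Cv$ by at most $Q\|q\|_1$. The remaining arms have $n_i\ge\max\{Q,|v_i|\}$.

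For (b), measure $\lfloor n_i\rfloor$ samples of each remaining arm, and add them with weights $v_i/\lfloor n_i\rfloor\in[-2,2]$. Coordinate $j$ of the sum has mean $(Cv)_j$ and variance at most $4(Cn)_j\le4B$. Bernstein's inequality and a union bound give error $O(\sqrt{B\ell}+\ell)\le Q\sqrt B$.

For (a), we use the amplitude-to-phase conversion of~\cite{GAW}, as stated in~\cite[Lemma 2.11]{CHJ}. Suppose a unitary, controlled on $\ket u$, prepares a state whose last qubit is $1$ with probability $p_u\in(0,1)$. Then, for $t\ge0$, a circuit with $O(t+\log(1/\epsilon))$ calls to it and its inverse maps each $\ket u\ket0$ to $\ket u\ket{\psi_u}$, where $\|\ket{\psi_u}-e^{\mathrm itp_u}\ket0\|\le\epsilon$.

Let $h=4\sqrt{|J|\ell}$ and $\alpha=1/(c\ell h)$ for a large constant $c$. Let $M\ge16mT$ be a power of two. Let $u$ be uniform on the grid in $(-\frac12,\frac12)^J$ with coordinates $(a-\frac{M-1}2)/M$, $0\le a<M$. Write $Y_i$ for the consumption of arm $i$ restricted to $J$. Let $f_i(u)$ be the expectation of $\ip u{Y_i}$ after clipping to $[-h,h]$. For each fixed value of $Y_i$, Hoeffding's inequality bounds the probability over $u$ of clipping by $2e^{-32\ell}$. Therefore
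\begin{equation}\label{eq:clip}
\E_u\Big|\sum_iv_if_i(u)-\ip u{(Cv)_J}\Big|\le mTd\,e^{-32\ell}.
\end{equation}

One query to arm $i$ and a rotation prepare $p_u=\frac12+\operatorname{sign}(v_i)f_i(u)/(4h)$. Apply the conversion with $t=4h\alpha|v_i|$ and $\epsilon=1/(100m)$. Up to a global phase, this multiplies $\ket u$ by $e^{\mathrm i\alpha v_if_i(u)}$. It uses $O(|v_i|/(c\ell)+\ell)$ pulls.

Start from the uniform superposition over $u$, and do this for each remaining arm in turn. By~\eqref{eq:clip} and $|e^{\mathrm ia}-1|^2\le2|a|$, the result is within distance $1/50$ of the uniform superposition with phases $e^{\mathrm i\alpha\ip u{(Cv)_J}}$. That state is a product of Fourier states with frequencies $\alpha(Cv)_j/(2\pi)\in[-mT,mT]$. Apply the inverse Fourier transform to each coordinate and measure. By the standard phase estimation bound, each fixed frequency is recovered within $6$ with probability at least $7/8$ from the ideal state. The probability is therefore at least $3/4$ from the actual state.

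Coordinatewise medians of $O(\ell)$ repetitions estimate $(Cv)_J$ within $O(1/\alpha)=O(\ell^{3/2}\sqrt{|J|})$ with probability at least $1-\delta$. Arm $i$ is pulled $O(|v_i|/c+\ell^2)$ times. This is at most $n_i$ when $c$ and $Q/\ell^2$ are large enough. \qed

\section{Proofs for Problem-Independent Quantum BwK}\label{app:upper}

\subsection{Proofs of Lemma~\ref{lem:hat} and Lemma~\ref{lem:sparse}}

\paragraph{Proof of Lemma~\ref{lem:hat}}
Define $P_\tau((k+1)\tau)=2S_{k\tau}-S_{(k-1)\tau}=S_{k\tau}+\Sigma_k$ for all integers $k$, and interpolate linearly. With blocks taken at scale $\tau$,
\[
P_{2\tau}((k+1)\tau)=\begin{cases}S_{(k-1)\tau}+\Sigma_{k-1}+\Sigma_{k-2},&k\text{ odd},\\ S_{k\tau}+\frac12(\Sigma_{k-2}+\Sigma_{k-3}),&k\text{ even}.\end{cases}
\]
So $P_\tau-P_{2\tau}$ at $(k+1)\tau$ equals $V_{(\tau,k)}$ for $k\ge1$, and zero for $k\le0$. It is linear between multiples of $\tau$, and hence equals $\sum_kh_{(\tau,k)}V_{(\tau,k)}$. Sum over $\tau$, and use $P_1(t)=S_{t-1}+F_{t-1}$ and $P_{2^\ell}(t)=0$ for $t\le2^\ell$. \qed

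\paragraph{Proof of Lemma~\ref{lem:sparse}}
We have $\Pr[\max_jG_j>6\ell^2]\le(d+1)e^{-6\ell}\le\delta/2$.

Fix $p$ and $k\le d$. Condition on the indices of the $k$ largest entries of $G+Ap$, and on all other entries. Let $a$ be the largest of those other entries. The top $k$ entries are now independent shifted exponentials, each conditioned to exceed $a$. By memorylessness, each exceeds $a+3\ell$ with probability at least $e^{-3}$. Thus more than $k$ entries lie within $3\ell$ of the maximum with probability at most $(1-e^{-3})^k$.

Take a union bound over the $e^{O(m\ell)}$ points of $\frac1m\mathbb Z^m\cap[-T,T]^m$. With probability at least $1-\delta/2$, at each of these points only $O(m\ell)$ entries lie within $3\ell$ of the maximum.

Now take arbitrary $p$ and $f$ as in the lemma, and round $p$ to a grid point $p'$. Then $\|Ap+f-Ap'\|_\infty\le2$. An entry of probability at least $1/(dT)$ is therefore within $\ln(dT)+4\le3\ell$ of the maximum of $G+Ap'$. \qed

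\subsection{Proof of Proposition~\ref{prop:err}}

We use induction on $K$. Assume the proposition at all earlier steps of the phase, and fix a node with $k\tau<K$.

\paragraph{The hypothesis of Lemma~\ref{lem:joint}(b)}
We have $n\le LX_{k\tau}$ and $U_{k\tau}\le H+4$. Hence $(Cn)_j\le L(bk\tau+H+4)\le B'+L(H+4)\le B$.

\paragraph{The number of active rows}
At each scale the functions $h_\nu$ sum to at most one. By Lemma~\ref{lem:hat} and induction, for $2\le t\le k\tau$,
\begin{equation}\label{eq:monitor}
\|\hat P^y(t)+A(X_{t-1}+x_{t-1})\|_\infty\le\ell\eta\le1.
\end{equation}
Also $\hat P(t)=0$ for $t\le1$. Modulo multiples of $\mathbf 1$, the optimality condition of~\eqref{eq:update} is
\[
\ln y_t-\sum_{l\ge1}\kappa_l\ln y_{t-l}=-\tfrac18\big(\hat P^y(t)-\hat P^y(t-1)\big).
\]
In generating functions this reads $(1-\zeta)^{1-\beta}(\ln y-G)=-\frac18(1-\zeta)\hat P^y$. Thus $\ln y-G=-\frac18(1-\zeta)^\beta\hat P^y$. The absolute values of the coefficients of $(1-\zeta)^\beta$ sum to $2$. By~\eqref{eq:monitor}, each $y_t$ with $t\le k\tau$ has the form in Lemma~\ref{lem:sparse}. Their normalized geometric mean $\pi$ has that form too. So $|J_\nu|=O(m\ell)$.

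\paragraph{The $x$-part}
Always $\|w\|_1\le4\tau$. If $k\ge5$, then $w=\sum_sa_s(y_s-\pi)$, with $s$ ranging over the $4\tau$ steps of $W_\nu\setminus I_\nu$. Pinsker's inequality and Cauchy--Schwarz give $\|w\|_1=O(\tau\sqrt{E_\nu})$. So $\|w\|_1=O(\tau\rho_\nu)$ for every $k$.

The harmonic mean is at most the arithmetic mean, so $n_i\ge N\tau\mu_i$. By Lemma~\ref{lem:one}, the error in $(A^\top w)_i$ is $O(Q\rho_\nu/(N\mu_i))$. The reward term is present only for $k\le4$, where $\rho_\nu=1$. Since $R\ge R_0$, its error is at most
\[
\frac{4\tau Q\sqrt{\bar r}}{Rn_i}\le\frac{4Q\theta}{Nm\mu_i}.
\]
The first bound of~\eqref{eq:err} follows when $c_1$ is large.

\paragraph{The $y$-part}
Let $q_i=|v_i|/n_i$, so $Nq_i\le2$. The error of (M2) is at most $2Q\theta/N\le\eta$.

For $k\ge5$, put $E_{\nu,i}=\frac1\tau\sum_{s\in W_\nu\setminus I_\nu}\varphi(x_{s,i}/\mu_i)$. Since $v_i=\sum_sa_s(x_{s,i}-\mu_i)$, inequality~\eqref{eq:phi} gives
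\[
Nq_i\le\frac2\tau\sum_{s\in W_\nu\setminus I_\nu}\Big|\frac{x_{s,i}}{\mu_i}-1\Big|=O\big(\sqrt{E_{\nu,i}}+E_{\nu,i}\big).
\]
Together with $Nq_i\le2$, this yields $(Nq_i)^2=O(E_{\nu,i})$. Also $\sum_iE_{\nu,i}\le mE_\nu$. Hence $N\|q\|_2=O(\sqrt m\,\rho_\nu)$, and this bound is immediate for $k\le4$. The error of (M3) is at most
\[
Q\big(\sqrt{|J_\nu|}+\sqrt m\big)\|q\|_2=O\big(Qm\sqrt\ell\,\rho_\nu/N\big)\le\eta\rho_\nu.
\]
This completes~\eqref{eq:err}.

\paragraph{The monitor}
For $K=1$ we have $\hat U_1=0$ and $U_1\le1$. For $K\ge2$, inequality~\eqref{eq:monitor} now holds at $t=K$. Since $\|A(x_K-x_{K-1})\|_\infty\le2$, we get $|\hat U_K-U_K|\le3$. The phase did not end at step $K-1$, so $U_K\le U_{K-1}+1\le H+4$. \qed

\subsection{Proof of Proposition~\ref{prop:game}}

Define the nonnegative quantities
\[
\mathcal D=\sum_{t=1}^K\sum_{l\ge1}\kappa_lD(z_t,z_{t-l}),\qquad \mathcal N=\sum_{s=1}^K\bar\kappa_{K-s+1}D(u,z_s).
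\]
The minimizer in~\eqref{eq:update} has positive coordinates, so the three-point identity gives
\[
\tfrac18\ip{g_t}{z_t-u}=\sum_{l\ge1}\kappa_l\big(D(u,z_{t-l})-D(u,z_t)-D(z_t,z_{t-l})\big).
\]
Sum over $t$, using $\sum_{l\ge k}\kappa_l=\bar\kappa_k$ and~\eqref{eq:kappa}:
\begin{equation}\label{eq:three}
\sum_{t=1}^K\ip{g_t}{z_t-u}\le8e\,D(u,z_0)-8\mathcal D-8\mathcal N.
\end{equation}
Put $\Delta_t=F_{t-1}-F_t$, so $\Delta_0=0$. Lemma~\ref{lem:hat} gives $\hat P(t)-S_t=\Delta_t+\sum_\nu h_\nu(t)\varepsilon_\nu$. Therefore
\begin{equation}\label{eq:split}
F_t-g_t=-(\Delta_t-\Delta_{t-1})-\sum_\nu\big(h_\nu(t)-h_\nu(t-1)\big)\varepsilon_\nu.
\end{equation}
For $t\le K$, only nodes with $k\tau<K$ appear. We pair each part of~\eqref{eq:split} with $z_t-u$ and sum.

\paragraph{The prediction error}
By summation by parts, the first part contributes
\[
\sum_{t=1}^{K-1}\ip{\Delta_t}{z_{t+1}-z_t}-\ip{\Delta_K}{z_K-u}.
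\]
The terms with $\Delta_1$ and $\Delta_K$ are $O(1+\lambda/R)$, because $r_i\le\lambda$. For $2\le t<K$, Pinsker's inequality gives
\begin{align*}
\ip{\Delta_t}{z_{t+1}-z_t}&\le\|y_t-y_{t-1}\|_1\|x_{t+1}-x_t\|_1+\|x_t-x_{t-1}\|_1\|y_{t+1}-y_t\|_1\\
&\le D(z_t,z_{t-1})+D(z_{t+1},z_t).
\end{align*}
Since $\kappa_1\ge1/2$, the total is at most $4\mathcal D+O(1+\lambda/R)$.

\paragraph{The error of one node}
We claim that, for every point $z=(x,y)$,
\begin{equation}\label{eq:key}
|\ip{\varepsilon_\nu}{z-\bar z_\nu}|\le3\eta\big(D_\nu(z)+\rho_\nu^2+1/T\big).
\end{equation}
For the $x$-part, \eqref{eq:err} gives the bound $\frac\eta m\sum_i\rho_\nu|x_i/\mu_i-1|$. By~\eqref{eq:phi} and $\rho_\nu\le1$, we have $\rho_\nu|a-1|\le\rho_\nu^2+3\varphi(a)$. For the $y$-part, let $f=\pm\varepsilon_\nu^y/\eta$, whose entries lie in $[-1,1]$. The variational formula for relative entropy gives
\[
\ip fy\le\KL(y,\pi)+\ln\ip\pi{e^f}\le\KL(y,\pi)+\ip\pi f+\ip\pi{f^2}.
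\]
Here $f_0=0$, $|f_j|\le\rho_\nu$ on $J_\nu$, and the other rows have total $\pi$-mass at most $1/T$. So $\ip\pi{f^2}\le\rho_\nu^2+1/T$, which proves~\eqref{eq:key}.

Next, write
\[
\sum_{t=1}^K\big(h_\nu(t)-h_\nu(t-1)\big)(z_t-u)=\sum_{t=1}^K\big(h_\nu(t)-h_\nu(t-1)\big)(z_t-\bar z_\nu)+h_\nu(K)(\bar z_\nu-u).
\]
The increments of $h_\nu$ have absolute value $1/\tau$ for $k\tau<t\le(k+2)\tau$ and vanish elsewhere. Apply~\eqref{eq:key} to each $z_t$ and to $u$. The node contributes at most
\begin{equation}\label{eq:node}
O(\eta)\big(E_\nu+\rho_\nu^2+1/T+h_\nu(K)D_\nu(u)\big).
\end{equation}

\paragraph{Summing over nodes}
The function $\varphi$ is convex, and $\sum_j\prod_{s\in I_\nu}y_{s,j}^{1/\tau}\le1$. Hence
\[
D_\nu(z)\le\frac1\tau\sum_{s\in I_\nu}D(z,z_s).
\]
If $s\in I_\nu$ and $t\le(k+2)\tau$, then $t-s+1\le7\tau$. Each block serves as $I_\nu$ for at most five nodes. Summing geometric series over the scales $\tau$ and using~\eqref{eq:kappa}, we get
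\begin{align*}
\sum_\nu E_\nu&\le\sum_{1\le s<t\le K}D(z_t,z_s)\sum_{\tau\ge(t-s)/7}\frac5{\tau^2}=O(\ell)\,\mathcal D,\\
\sum_\nu h_\nu(K)D_\nu(u)&\le\sum_{s=1}^KD(u,z_s)\sum_{\tau\ge(K-s+1)/7}\frac5\tau=O(\ell)\,\mathcal N.
\end{align*}
Also $\sum_\nu\rho_\nu^2\le4\ell+\sum_\nu E_\nu$, and there are at most $2T$ nodes. So~\eqref{eq:node} sums to $O(\eta\ell)(\mathcal D+\mathcal N+1)$. For small $c_0$ this is at most $\mathcal D+\mathcal N+1$. The negative terms of~\eqref{eq:three} now absorb the multiples of $\mathcal D$ and $\mathcal N$ from both parts of~\eqref{eq:split}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

If $B'<B/2$, the regret is at most $\lambda B\le2\lambda(B-B')$, which is within the claimed bound. Assume $B'\ge B/2$, and work on the good event.

Let $Z'$ be the value of~\eqref{eq:lp} with budget $B'$. Scaling an optimal solution shows $\lambda B'\le Z'\le\lambda B$. Divide an optimal solution for $B'$ by $T$, and put the remaining mass on the null arm. This gives a distribution $x^*$ with $Ax^*\le0$ and $r^\top x^*=Z'/T$.

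Take $u=(x,e_j)$ with $x=(1-1/T)x^*+x_0/T$. Then
\[
D(u,z_0)\le\ln m+\ln T+\ln(d+1)+\max_lG_l=O(\ell^2),
\]
and $\ip{F_s}{z_s-u}=r^\top(x-x_s)/R+(Ax_s)_j-y_s^\top Ax$. Moreover $y_s^\top Ax\le1/T$ and $r^\top x\ge(Z'-\lambda)/T$. Apply Proposition~\ref{prop:game} and maximize over $j$. At every step $t$ of every phase,
\begin{equation}\label{eq:phase}
\frac1R\Big(\frac{tZ'}T-r^\top X_t\Big)+U_t\le c_4\Big(\ell^2+\frac\lambda R\Big),
\end{equation}
where the absolute constant $c_4$ does not depend on $c_2$.

\paragraph{The number of phases}
The vector $X_t/(t/T+U_t/B')$ is feasible for the LP with budget $B'$. Hence $r^\top X_t\le tZ'/T+2\lambda U_t$. If $R\ge4\lambda$, then~\eqref{eq:phase} gives $U_t\le3c_4\ell^2$. With $c_2\ge3c_4+3$, Proposition~\ref{prop:err} then gives $\hat U_t\le H$, so $R$ is never doubled again.

Since $\lambda\le T\bar r$, we have $4\lambda/R_0\le4T\theta/m\le8dT\le2^\ell$. There are thus at most $\ell+1$ phases, and their values of $R$ sum to $O(R_0+\lambda)$.

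\paragraph{Feasibility}
Each phase finishes with $U_t\le H+4$. The mean consumption of resource $j$ over the whole run is therefore at most
\[
L(CX)_j\le B'+(\ell+1)(H+4)L=B-B_{\rm s}.
\]
Under mean charging the run is never interrupted. Under sampled charging, condition on the sequence of pulls, which does not depend on the charges. By Bernstein's inequality and a union bound, some resource exceeds $B$ with probability at most $1/T$.

\paragraph{Reward}
Multiply~\eqref{eq:phase} by $R$ at the last step of each phase, drop $U_t\ge0$, and sum. The final rounding loses at most $\sum_ir_i\le m\lambda$. An uninterrupted run thus earns at least
\[
Lr^\top X-m\lambda\ \ge\ L\lfloor T/L\rfloor\frac{Z'}T-O\big(L\ell^2(R_0+\lambda)\big)\ \ge\ \OPT-\lambda(B-B')-O\big(L\ell^2(R_0+\lambda)\big).
\]
The last step uses $Z'/T\le\lambda$ and $Z'\ge\lambda B'$. The failure events have probability at most $2/T$ and add at most $2\OPT/T\le2\lambda$ to the regret. Finally, $L=O(\ell^5\theta)$, $\theta R_0=m\sqrt{\bar r}$ and $B-B'=O(\ell^8\theta)+B_{\rm s}$. Both bounds follow. \qed

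\section{Proofs of the Lower Bounds}\label{app:lower}

Rewards are nonnegative, so we may assume that the learner never stops voluntarily. Resources that are not mentioned have zero consumption. In every instance below, no run earns more than $\OPT$. It therefore suffices to find a loss on an event of constant probability.

\subsection{Proof of Theorem~\ref{thm:lower}(i) and (ii)}

For (i), consumption is deterministic, so the two charging rules agree.

Suppose $\Lambda\ge2$. All rewards are $1$. A uniformly random arm consumes $1/\Lambda$ of one resource, and the other arms consume $1$. Then $\OPT=\Lambda B$. Let $k=\lfloor\min\{m/2,B\}\rfloor$. Until the special arm is pulled, the learner's view does not depend on its index. So the first $k$ pulls miss it with probability at least $1/2$. The reward is then at most $k+\Lambda(B-k)$. The expected regret is at least $\Lambda k/4$.

Suppose $\Lambda<2$, and let $p=\Lambda/2$. Every arm consumes $1$. In instance $i$, arm $i$ has Bernoulli($p$) reward and the others have reward zero, so $\OPT=pB$. The reward oracles are plane rotations. The one with mean $p$ is within $2\sqrt p$ of the one with mean zero in operator norm. Let
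\[
t=\big\lfloor\min\{B,\max\{m/2,\ m/(36\sqrt p)\}\}\big\rfloor,\qquad k=\lfloor3t/(2m)\rfloor.
\]
When all rewards are zero, some arm $i$ has at most $t/m$ expected pulls in the first $t$ rounds. By Markov's inequality, it has at most $k$ such pulls with probability at least $1/3$. This event can be decided with $k$ queries to arm $i$. Replacing these queries one at a time changes its probability by at most $4k\sqrt p\le1/6$. On instance $i$, therefore, at least $t-k\ge t/4$ pulls are wasted with probability at least $1/6$. The regret is at least $pt/24$. This proves (i).

For (ii), give every arm reward $\Lambda B/T$ and Bernoulli($B/T$) consumption of one resource. Then $\OPT=\Lambda B$. The consumption in the first $T-\lceil T/\sqrt B\rceil$ rounds is binomial, with mean at least $B-\sqrt B-1$ and variance at least $B/4$. By the Berry--Esseen theorem, it exceeds $B$ with constant probability when $B\ge B_0$. In that event the loss is at least $\Lambda\sqrt B$. \qed

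\subsection{Proof of Theorem~\ref{thm:lower}(iii)}

Let $q=\lfloor B\rfloor$. By leaving resources unused, we may assume $d\le q^2$. For a small absolute constant $c$, put
\[
\sigma=c\min\{d^{1/4},\sqrt{q/\ln q}\},\qquad \epsilon=\sigma/q.
\]
If $\sigma<1$, the claim follows from (i). Assume $\sigma\ge1$.

\paragraph{The oracles}
Let $\mathcal X=\{\pm1\}^d\times[M]$, where $M$ will be taken large. Write $x_j$ for the $j$th sign of $x\in\mathcal X$. Let $P_0$ be uniform on $\mathcal X$, and let $P_j(x)=(1+\epsilon x_j)P_0(x)$ for $j\in[d]$. Outcome $x$ consumes $(1+x_j)/2$ of each resource $j$. Draw a uniformly random naming $\iota:\mathcal X\to\mathbb Z_M$. For $0\le j\le d$, let $O_j$ be the reflection that exchanges the initial state $\ket\bot$ with the orthogonal state
\[
\sum_x\sqrt{P_j(x)}\ket{x,\iota(x)}.
\]
We suppress the consumption register, since it is a function of $x$. For each $\iota$ this is a valid consumption oracle. Let $\Pr_j$ denote probability under $O_j$, averaged over $\iota$.

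\begin{lemma}\label{lem:test}
For $M$ large enough, every algorithm with at most $q$ controlled queries and every event $\mathcal E$ determined by its output admit $j\in[d]$ with $\sqrt{\Pr_j(\mathcal E)}\le2\sqrt{\Pr_0(\mathcal E)}+1/4$.
\end{lemma}

\paragraph{Reduction from BwK}
Give every arm reward $p=\min\{1,\Lambda\}/2$. In instance $j$, arm $1$ has consumption oracle $O_j$. All other arms consume $(1+\epsilon/2)/2$ of every resource. The LP value is $2pB$ for $j=0$, and $2pB/(1+\epsilon/2)$ for $j\ge1$.

Let $n_1$ and $n_2$ count the credited pulls of arm $1$ and of the other arms. The budget forces
\[
n_1+n_2\le2B-\frac{\epsilon n_2}2\quad(j=0),\qquad n_1+n_2\le\frac{2B-\epsilon n_1/2}{1+\epsilon/2}\quad(j\ge1).
\]
No budget is exceeded in the first $q$ rounds, so these rounds form a $q$-query algorithm. Let $\mathcal E$ be the event that at most half of them pull arm $1$. The loss is $\Omega(p\epsilon q)$ on $\mathcal E$ when $j=0$, and on its complement when $j\ge1$. By Lemma~\ref{lem:test}, either $\Pr_0(\mathcal E)\ge1/16$, or $\Pr_j(\mathcal E)\le9/16$ for some $j\ge1$. Some fixed naming therefore gives regret $\Omega(p\sigma)$, as required.

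\paragraph{Proof of Lemma~\ref{lem:test}}
Defer all measurements, and keep $\iota$ in uniform superposition in a register that the algorithm cannot access. Take the Fourier basis in this register and in the name part of the query register. The hidden register then holds a \emph{database} $f\in\mathbb Z_M^{\mathcal X}$, initially zero.

The basis states of the database and query registers split into disjoint \emph{stars}. The star of $f$ has center $\ket{f,\bot}$ and leaves $\ket{f+ae_x,x,a}$, for $x\in\mathcal X$ and $a\in\mathbb Z_M$. On this star,
\[
O_j=I-\phi_j\phi_j^*,\qquad \phi_j=\ket{f,\bot}-\sum_{x,a}\sqrt{P_j(x)/M}\,\ket{f+ae_x,x,a}.
\]
All databases that occur have support of size $O(q)$. Let $\Psi^j_t$ be the joint state under $O_j$ after $t$ queries and the gates that follow them. These gates commute with every function of the database.

\emph{Step 1: few coordinates become heavy.} Call $j$ \emph{heavy} for $f$ if $\sum_{x\in\operatorname{supp}f}x_j\ge1/(2\epsilon)$. Let $k=\lceil144\sigma^2\rceil$. For $J\subseteq[d]$ of size $k$, put $s(x)=k^{-1/2}\sum_{j\in J}x_j$. Let $W$ be the diagonal operator $W(f)=\exp(\frac12\sum_{x\in\operatorname{supp}f}s(x))$.

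On a star, the ratio of $W$ at a leaf to $W$ at the center is $1$ or $e^{\pm s(x)/2}$. Since $\E_{P_0}e^{|s|}\le2e^{1/2}<4$, we have $\|W\phi_0\|\|W^{-1}\phi_0\|\le5$. Thus $\|WO_0W^{-1}\|\le6$, and $\|W\Psi^0_t\|\le6^q$ for $t\le q$. By Markov's inequality and a union bound over $J$, the database of $\Psi^0_t$ has at least $k$ heavy coordinates with probability at most
\[
d^k\,36^q\,e^{-\sqrt k/(2\epsilon)}\le e^{-q}\le1/d.
\]
Here we used $\sqrt k/(2\epsilon)\ge6q$ and $k\ln d\le290c^2q\le q$. The expected number of heavy coordinates is therefore at most $k+1$.

\emph{Step 2: reweighting the database.} Define
\[
w_j(f)=\prod_{x\in\operatorname{supp}f}(1+\epsilon x_j),\qquad \Gamma_j=\min\{2,\sqrt{w_j}\},\qquad Z_j=O_j\Gamma_j-\Gamma_jO_0.
\]
On a star, $Z_j=(\Gamma_j\phi_0)\phi_0^*-\phi_j(\Gamma_j\phi_j)^*$. Let $\gamma$ be the value of $\Gamma_j$ at the center. We have $\|\Gamma_j-\gamma I\|=O(\epsilon)$ and $\|\phi_j-\phi_0\|\le\epsilon$ on the star. Hence $\|Z_j\|=O(\epsilon)$ on every star.

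If the center has $w_j>2$, then $j$ is heavy for every database in the star, because $\ln2-\epsilon\ge1/2$.

If the center has $w_j\le2$, the cap in $\Gamma_j$ is inactive on the star. Every leaf with $a\ne0$ and $x\notin\operatorname{supp}f$ has $\Gamma_j=\gamma\sqrt{1+\epsilon x_j}$. The remaining leaves carry squared norm $O(q/M)$ in $\phi_0$ and $\phi_j$. So, up to errors of norm $O(\sqrt{q/M})$,
\[
\Gamma_j\phi_0=\gamma\phi_j,\qquad \Gamma_j\phi_j=\gamma(\phi_0-\epsilon\chi_j),\qquad Z_j=\gamma\epsilon\,\phi_j\chi_j^*,
\]
where $\chi_j=\sum_{x,a}x_j\sqrt{P_0(x)/M}\ket{f+ae_x,x,a}$. The vectors $\chi_1,\dots,\chi_d$ are orthonormal.

On each star, apply Bessel's inequality to the indices with $w_j\le2$ and the bound $\|Z_j\|=O(\epsilon)$ to the others. Sum over stars and use Step 1. For $M$ large enough in terms of $q$ and $d$,
\[
\sum_{j=1}^d\|Z_j\Psi^0_t\|^2=O(\epsilon^2k).
\]
For a controlled query, $Z_j$ is replaced by zero where the control is off, so the bound is unchanged.

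\emph{Step 3: the hybrid argument.} Initially $\Psi^j_0=\Gamma_j\Psi^0_0$. Telescoping gives $\|\Psi^j_q-\Gamma_j\Psi^0_q\|\le\sum_{t<q}\|Z_j\Psi^0_t\|$. By Cauchy--Schwarz, the average of the right side over $j$ is
\[
O\big(q\epsilon\sqrt{k/d}\big)=O(\sigma^2/\sqrt d)=O(c^2)\le1/4.
\]
Choose $j$ for which the right side is at most $1/4$. The projector onto $\mathcal E$ commutes with $\Gamma_j$, and $\|\Gamma_j\|\le2$. The lemma follows from the triangle inequality. \qed

\end{document}
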